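# Size-Independent Singular Perturbation of Structure-Preserving Power System Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability certificates for the structure-preserving swing model are carried over to more detailed models by singular perturbation. The classical argument gives a threshold that depends on the whole network. We prove a version whose threshold is independent of the number of buses, the topology, and the spectral gap. It assumes positive synchronizing coefficients, positive damping at every bus, bounded normalized bus data, and a resolvent bound for the reduced model that tolerates small changes of inertia and damping. Small-signal stability then survives all sufficiently small rotation-invariant unmodeled dynamics that are dominated by a fixed-range average over walks in the network. In the maximum norm, the resolvent bound transfers in both directions. For the certificate of Gholami and Sun with a margin, the threshold is explicit. As applications, we obtain size-independent local stability conditions for lossy AC networks with unequal R/X ratios in two regimes: fast line dynamics with stiff voltage control, and lightly loaded, weakly lossy, quasi-static lines with unregulated load voltages.

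## I. Introduction

### A. Motivation

The appeal of a local stability test is that it does not depend on how large the grid is. Gholami and Sun [1] gave such a test for the lossy structure-preserving model of Bergen and Hill [2]. Each generator checks

$$-Q_i-V_i^2B_{ii}\le \frac{d_i^2}{2m_i}. \tag{1}$$

To derive it, they give the loads a small inertia and justify this step by Tikhonov's theorem. Similar reasoning underlies the model itself, which neglects line transients and voltage variations.

Tikhonov's theorem treats one network at a time. Standard estimates of its threshold use the decay rate of the reduced model. This rate can tend to zero as the grid grows, and on a lossy feeder it can do so exponentially fast. The test is therefore size-independent, but its justification is not. We ask when neglected dynamics of a fixed small size are harmless in arbitrarily large networks.

### B. Related works

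Condition (1) comes from a diagonal dominance argument of Skar [3], developed in [4] and [1]. Its rows have no slack at zero frequency, so an arbitrarily small new coupling of the wrong sign invalidates the argument. Eliminating voltage variables can create such couplings. Recent eigenvalue enclosures for Markov generators [5] also need nonnegative weights.

Singular perturbation theory [6] has been applied to swing equations [7] and inverter networks [8], [9], with conditions involving network-wide quantities. Size-independent criteria are known for lossless networks [10], for a common R/X ratio [11], and for homogeneous line dynamics [12]. Loss of stability with growing size is studied for consensus dynamics in [13].

Two recent papers identify the remaining difficulty. Kastendiek, Niehues and Hellmann [14] allow heterogeneous lines when the bus transfer matrices are sectorial. For unbalanced Laplacian coupling, they note that sectoriality fails because the left and right null vectors differ, and their explicit estimates contain the algebraic connectivity. Hallinan and Lestas [15] report that they know of no decentralized result for the low-frequency range of AC grids without stiff voltage sources. Their own conditions in that range involve a group inverse of a network-wide matrix.

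Our proofs borrow several classical ideas. Factorization as a way to recover positivity occurs in the theory of inverse-monotone matrices [16]. We also use the variational argument of Donsker and Varadhan [17], Lozanovskii's factorization [18], and the martingale central limit theorem [19]. The link between uniform bounds and long-wave dissipation is familiar from constant-coefficient difference schemes [20].

### C. Main results and paper outline

We replace the decay rate in Tikhonov's theorem by a bound on overshoot, in resolvent form, that tolerates small changes of inertia and damping. For damped buses with bounded normalized data, Theorem 1 shows that this bound gives a size-independent threshold for local perturbations. The bound holds for lossless networks, for radial networks, and for networks satisfying (1) with a margin. Theorem 2 makes the threshold explicit in the last case. Two corollaries treat AC networks without an infinite bus, under stiff voltage control or under light loading and weak losses.

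Section II presents the models and Section III states the results. Section IV gives examples on the role of the hypotheses, and Section V concludes. The proofs are in the appendices.

## II. Power system model

We write $\mathrm j$ for the imaginary unit and $\mathbf 1$ for the vector of ones. Absolute values and inequalities of vectors and matrices are entrywise, as are products and quotients of vectors.

### A. Structure-preserving model

Consider a connected network with $n\ge2$ buses, divided into internal generator buses $\mathcal G$ and load buses $\mathcal L$. The angles obey

$$m_i\ddot\delta_i+d_i\dot\delta_i=P_i-P_{e_i},\qquad P_{e_i}=\sum_jV_iV_jY_{ij}\cos(\theta_{ij}-\delta_i+\delta_j), \tag{2}$$

where $Y_{ij}\angle\theta_{ij}$ are the entries of the admittance matrix, $d_i>0$, and $m_i\ge0$. The Bergen–Hill model has $m_i=0$ on $\mathcal L$. The perturbed model of [1] has small $m_i>0$ there.

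### B. Equilibrium points

At an equilibrium, define the synchronizing coefficients $w_{ij}=V_iV_jY_{ij}\sin(\theta_{ij}-\delta_i+\delta_j)$ for $i\ne j$, and $w_{ii}=0$. We keep the angle assumption of [1] throughout.

**Assumption 1.** On every line, in both directions, $0<\theta_{ij}-\delta_i+\delta_j<\pi$.

Put

$$k_i=\sum_jw_{ij},\qquad W_{ij}=\frac{w_{ij}}{k_i},\qquad a_i=\frac{d_i}{k_i},\qquad b_i=\frac{m_i}{k_i}.$$

Then $k_i$ is the left side of (1), and $W$ is an irreducible stochastic matrix. We choose the unit of time so that $a_i\ge1$ for all $i$. All time constants below refer to this unit. The linearization of (2) is described by the pencil

$$A(s)=I-W+s\operatorname{diag}(a)+s^2\operatorname{diag}(b). \tag{3}$$

The two theorems hold for every irreducible stochastic $W$.

### C. Singular perturbation model

Eliminating the extra states of a more detailed model replaces $A(s)$ by $A(s)+E(s)$. We measure $E$ against the stochastic matrices

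$$R_\rho=(1-\rho)\sum_{t\ge0}\rho^tW^t,\qquad 0<\rho<1.$$

Let $\Omega=\{\operatorname{Re}s\ge0\}\cup\{|s|\le1\}$.

**Definition 1.** A real rational matrix $E$ is *$(\varepsilon,\rho)$-local* if it has no pole in $\Omega$, $E(0)\mathbf 1=0$, and

$$|E(s)|\le\varepsilon(1+|s|)R_\rho\qquad\text{for all } s\in\Omega .$$

The identity $E(0)\mathbf 1=0$ expresses rotation invariance. No sign or symmetry is required, and $E(0)$ need not vanish. We call $A+E$ *stable* if its determinant has a simple zero at $0$ and no other zero with $\operatorname{Re}s\ge0$.

Our main example restores line currents and load voltages:

$$\begin{aligned}
\ell_{ij}\dot I_{ij}&=-(r_{ij}+\mathrm jx_{ij})I_{ij}+V_ie^{\mathrm j\delta_i}-V_je^{\mathrm j\delta_j},\\
m_i\ddot\delta_i+d_i\dot\delta_i&=P_i(V_i)-P_{e_i},\\
\tau_i\dot V_i&=Q_i(V_i)-Q_{e_i}\qquad(i\in\mathcal L).
\end{aligned}\tag{4}$$

Here $P_{e_i}+\mathrm jQ_{e_i}=V_ie^{\mathrm j\delta_i}\sum_j\bar I_{ij}$, with $I_{ji}=-I_{ij}$, and $V_i$ is constant on $\mathcal G$. We take $x_{ij},\tau_i>0$ and $r_{ij},\ell_{ij}\ge0$. A line with $\ell_{ij}=0$ is quasi-static. The smooth functions $P_i,Q_i$ describe injections, loads, shunts and voltage control. At an equilibrium, define for $i\in\mathcal L$

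$$p_i=\frac{2P_{e_i}-V_iP_i'(V_i)}{k_i},\qquad g_i=\frac{2Q_{e_i}-V_iQ_i'(V_i)}{k_i}.$$

A large $g_i$ means stiff voltage control.

## III. Main results: A size-independent threshold

We address three questions.

- **Q1.** Which property of the reduced model makes its stability survive perturbation uniformly in size?
- **Q2.** How large a perturbation does certificate (1) tolerate?
- **Q3.** When can the AC model (4) be certified from local data?

A norm on $\mathbb C^n$ is *monotone* if $|x|\le|y|$ implies $\|x\|\le\|y\|$. All weighted $\ell^p$ norms are monotone. Matrices carry the induced norm.

**Definition 2.** Let $0<\mu\le1/2$. The pencil $A+E$, possibly with $E=0$, is *$(K,\mu)$-stable* in a given norm if

$$\|(A'(s)+E(s))^{-1}\|\le\frac K{\operatorname{Re}s}\qquad(\operatorname{Re}s>0) \tag{5}$$

for every pencil $A'$ of the form (3) with the same $W$ and with $|a_i'-a_i|\le\mu$, $|b_i'-b_i|\le\mu$, $b_i'\ge0$.

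This is a resolvent condition of Kreiss type. It holds if, for these parameter values, the angle response to normalized power impulses never exceeds $K$ in norm. No decay rate is involved. The parameter range includes models with small load inertia, so the auxiliary model of [1] supplies part of the safety margin.

Theorem 1 answers Q1.

**Theorem 1.** *For all $C,K\ge1$, $\mu\in(0,1/2]$ and $\rho\in(0,1)$, there are $\varepsilon^*>0$ and $K'<\infty$, depending only on these four numbers, with the following property. Let $n$ and $W$ be arbitrary, let $1\le a_i\le C$ and $0\le b_i\le C$, and let $E$ be $(\varepsilon^*,\rho)$-local.*

*(i) If $A$ is $(K,\mu)$-stable in some monotone norm, then $A+E$ is stable.*

*(ii) If one of $A$ and $A+E$ is $(K,\mu)$-stable in the maximum norm, then the other is $(K',\mu/2)$-stable in that norm.*

The next theorem answers Q2. It needs no upper bound on $a_i$ or $b_i$.

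**Theorem 2.** *Let $0<\mu<1$ and $a_i\ge1$. Suppose that every bus with $m_i>0$ satisfies*

$$k_i\le(1-\mu)\frac{d_i^2}{2m_i}. \tag{6}$$

*Then $A+E$ is stable for every $(\varepsilon,\rho)$-local $E$ with*

$$\varepsilon\le\frac{\mu(1-\rho)^2}{100}.$$

The hypothesis of Theorem 1 holds with universal constants in the standard cases.

**Proposition 1.** *(a) Under (6), $A$ is $(2,\mu/4)$-stable in the maximum norm.*

*(b) If $\pi_iW_{ij}=\pi_jW_{ji}$ for some $\pi>0$, then $A$ is $(2,1/2)$-stable in $\ell^2(\pi)$. This covers all lossless networks and all radial networks, with arbitrary inertias.*

### A. Distributed stability assessment for the AC model

Two corollaries answer Q3. In both, we consider an equilibrium of (4) satisfying Assumption 1, with $a_i\ge1$. Its stability means local exponential stability modulo a common rotation.

**Corollary 1 (stiff voltage control).** *Let $C\ge1$ and $0<\eta\le1/(96C^2)$. Suppose that*

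- *every line satisfies, in both directions, $V_i\max(V_i,V_j)Y_{ij}\le Cw_{ij}$ and $\ell_{ij}\le\eta r_{ij}$, and also $x_{ij}\le Cr_{ij}$ if $\ell_{ij}>0$;*
- *every load bus satisfies $|p_i|\le C$, $g_i\ge1/\eta$ and $\tau_iV_i\le\eta(1+g_i)k_i$.*

*Then the perturbation $E$ produced by (4) is $(3600C^4\eta,1/2)$-local. The equilibrium is stable whenever Theorem 1(i) or Theorem 2 applies to this $E$.*

Losses and line angles need not be small here. The result gives a distributed scheme. The operator fixes the time unit and the numbers $\mu,C,\eta$ once, with $3600C^4\eta\le\mu/400$. Each bus then checks (6) and the inequalities of Corollary 1 for itself and its lines. The constants remain valid however many buses are added.

The second corollary requires neither (1) nor voltage control at the loads.

**Corollary 2 (light loading).** *For every $C\ge1$ there is $\eta>0$ such that the equilibrium is stable, in a network of any size, if*

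- *$1\le a_i\le C$ and $b_i\le C$ at every bus, and every load bus is within $C$ lines of a generator bus;*
- *every line is quasi-static and satisfies, in both directions, $w_{ij}\ge k_i/C$, $r_{ij}\le\eta x_{ij}$ and $|\delta_i-\delta_j|\le\eta$;*
- *every load bus satisfies $|p_i|\le\eta$, $g_i\ge-\eta$ and $\tau_iV_i\le\eta(1+g_i)k_i$.*

The generators may be strongly underdamped, the R/X ratios may differ, and the active loads may depend on voltage.

### B. Remarks on Theorem 1

Away from $s=0$, the theorem is a small-gain statement. The difficulty is at low frequency, where a mode of frequency $\omega$ may be damped only at order $\omega^2$, while the perturbation has a fixed size.

The proof has two ingredients. First, although $I-W+E(0)$ need not be a Laplacian, multiplying it by a suitable $R_\beta$ makes it one. Second, a slow unstable mode $u$ of the perturbed model has harmonics $(u/|u|)^N$ on the same network. For large $N$, their frequency is high enough for the perturbation to be negligible. We show that they contradict (5) once a little inertia is added.

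The threshold in Theorem 1 comes from a compactness argument and is not explicit. The explicit constants in Theorem 2 and Corollary 1 are conservative, and we do not claim that a particular transmission grid meets them. Undamped buses are excluded. No size-independent region of attraction is asserted.

## IV. Examples

The following analytical examples show that three hypotheses of Theorem 1 cannot simply be removed.

### A. Decay with distance does not replace locality

Take a path with buses $-l,\dots,l$, with $a_i=1$ and $b_i=0$. Let $W$ be the random walk whose edge conductances are $1,\lambda,\dots,\lambda^{l-1}$ going outward from the center, where $\lambda>1$. This describes a uniform lossy feeder with a constant angle drop away from its center.

Let $\pi_i$ be the total conductance at bus $i$, and let $f_i=\operatorname{sign}i$. Then

$$\langle f,(I-W)f\rangle_\pi=2,\qquad \|f\|_\pi^2\ge2\lambda^{l-1}.$$

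The spectral gap is thus at most $\lambda^{1-l}$. Theorems 1 and 2 nevertheless apply uniformly in $l$.

Now let $E=-\varepsilon\rho^{2l}(e_l-e_{-l})(e_l-e_{-l})^\top$. It satisfies $E\mathbf 1=0$ and $|E_{ij}|\le\varepsilon\rho^{|i-j|}$. It is self-adjoint in $\ell^2(\pi)$, and $\langle f,Ef\rangle_\pi=-4\varepsilon\rho^{2l}\lambda^{l-1}$. If $\rho^2\lambda>1$, then for every $\varepsilon>0$ the pencil $A+E$ is unstable for large $l$. Hence $R_\rho$ cannot be replaced by $\rho^{\text{distance}}$ in Definition 1.

### B. Eigenvalue stability does not replace the resolvent bound

Take the one-way ring $W_{i,i+1}=1$ on $2l$ buses. Buses $1,\dots,l$ have $(a,b)=(1,100)$, and the others have $(a,b)=(2000,0)$. With $z_i=1+a_is+b_is^2$, we have $\det A=\prod_iz_i-1$.

Vary the parameters within $\mu=1/2$, and let $z_G,z_L$ be polynomials of the two kinds. At $s=\mathrm j\omega$,

$$|z_G|^2\ge\max(1-201\omega^2,\ \omega^2/4),\qquad |z_L|^2\ge1+10^6\omega^2.$$

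Treating $\omega^2\le1/500$ and $\omega^2\ge1/500$ separately gives $|z_Gz_L|>1$ for $\omega\ne0$. By the maximum principle for $1/(z_Gz_L)$, every pencil in the parameter range is stable.

For the nominal parameters, let $E$ have the single entry $E_{l1}=s(\alpha+\alpha's)/(2+s)$. The characteristic equation becomes $E_{l1}=z_L^{-l}-z_G^{\,l}$. At $s=0.1\,\mathrm j$ the right side is $O(10^{-l})$, so it can be matched with real $\alpha,\alpha'=O(10^{-l})$. Since $(R_{1/2})_{l1}\ge2^{-l-2}$, an $(O(5^{-l}),1/2)$-local perturbation destroys stability. By continuity, the same holds with sufficiently small positive reverse weights.

### C. The margin is needed

On a one-way ring with $a_i=1$ and $b_i=1/2$, condition (1) holds with equality. The proof of Proposition 1(a) gives (5) for the nominal parameters. Add $E=\varepsilon s^2(2+s)^{-1}I$. With $\theta=2\pi/n$, the perturbed pencil has a zero at $\mathrm j\theta+\varepsilon\theta^2/2+O(\theta^3)$. For every $\varepsilon>0$, sufficiently long rings are unstable.

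## V. Conclusions

For damped buses with bounded normalized data, a resolvent bound with a parameter margin can replace the spectral gap in the singular perturbation analysis of structure-preserving models. Small local dynamics then preserve small-signal stability at every network size. In particular, the certificate of [1], with a margin, remains valid with sufficiently fast lines and sufficiently stiff voltage control. Effective constants in Theorem 1 and an extension to undamped buses remain open.

## Appendix A. Proofs of Theorems 1 and 2

### A. An averaged maximum principle

Put $\beta=(1+\rho)/2$, $R=R_\beta$ and $c=\beta/(1-\beta)$. The matrix $R$ is positive, $R\ge(1-\beta)\beta^tW^t$, and $RW^t\le\beta^{-t}R$. Summing geometric series gives

$$cR(I-W)=I-R,\qquad RR_\rho\le2R. \tag{7}$$

For $u\in\mathbb C^n$, define

$$U_i=|u_i|^2,\qquad\Gamma_i=\sum_jW_{ij}|u_j-u_i|^2,\qquad\Gamma_i^\rho=\sum_j(R_\rho)_{ij}|u_j-u_i|^2.$$

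The Cauchy–Schwarz inequality along walks gives

$$\sum_j(W^t)_{ij}|u_j-u_i|^2\le t\sum_{l<t}(W^l\Gamma)_i. \tag{8}$$

Since $1-\rho/\beta\ge(1-\rho)/2$, it follows that

$$R\Gamma^\rho\le(1-\rho)\sum_tt^2(\rho/\beta)^t\,R\Gamma\le\frac{16}{(1-\rho)^2}R\Gamma. \tag{9}$$

Let $E$ be $(\varepsilon,\rho)$-local, and write $E(s)=E_0+sE_1+s^2E_2(s)$ with $E_0=E(0)$ and $E_1=E'(0)$. Cauchy's estimate and the maximum principle on the unit disc give, throughout $\Omega$,

$$|E_0|\le\varepsilon R_\rho,\quad|E_1|\le2\varepsilon R_\rho,\quad|E_2(s)|\le5\varepsilon R_\rho,\quad|E(s)-E_0|\le3\varepsilon|s|R_\rho .$$

As $E_0\mathbf 1=0$, we obtain

$$|E(s)u|\le\varepsilon\sqrt{\Gamma^\rho}+3\varepsilon|s|R_\rho|u|. \tag{10}$$

Write $\hat\varepsilon=\varepsilon/(1-\rho)^2$, $\kappa=c(1-48\hat\varepsilon)$ and $q_i=a_is+b_is^2$.

**Lemma 1.** *Let $\hat\varepsilon\le1/100$ and $a_i\ge1/2$.*

*(a) The matrix $\tilde R=R-cRE_0$ is stochastic, and $|\tilde R-R|\le4\hat\varepsilon R$.*

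*(b) The determinant of $A+E$ has a simple zero at $0$.*

*(c) Let $s=\sigma+\mathrm j\omega$ with $\sigma\ge0$, let $\|u\|_\infty=1$, and put $\phi=\|(A(s)+E(s))u\|_\infty$. Then*

$$U+\kappa R\Gamma+2cR(U\operatorname{Re}q)\le\tilde RU+c\varepsilon(4\sigma+17|s|^2)RU+2c\phi\mathbf 1. \tag{11}$$

*Proof.* Part (a) follows from (7), $E_0\mathbf 1=0$ and $c\le2/(1-\rho)$.

By (7), $cR(A(0)+E_0)=I-\tilde R$. Since $\tilde R$ is positive and stochastic, $A(0)+E_0$ has rank $n-1$, right null vector $\mathbf 1$, and a positive left null vector $\pi$. The derivative of the determinant at $0$ is a nonzero multiple of $\pi^\top(a+E_1\mathbf 1)>0$. This proves (b).

For (c), multiply row $i$ of $(A+E)u$ by $2\bar u_i$ and take real parts. Using $2\operatorname{Re}\bar u_iu_j=U_i+U_j-|u_j-u_i|^2$ and the bounds above, we find

$$\begin{aligned}
2\operatorname{Re}\bar u\,(I-W)u&=(I-W)U+\Gamma,\\
2\operatorname{Re}\bar u\,E_0u&\ge E_0U-\varepsilon\Gamma^\rho,\\
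2\operatorname{Re}s\bar u\,E_1u&\ge-4\varepsilon\sigma U-2\varepsilon(|s|^2U+\Gamma^\rho),\\
2\operatorname{Re}s^2\bar u\,E_2u&\ge-5\varepsilon|s|^2(U+R_\rho U).
\end{aligned}$$

In the third line we wrote $u_j=u_i+(u_j-u_i)$ and used that $E_1$ is real. Adding the four lines gives

$$(I-W+E_0)U+\Gamma+2U\operatorname{Re}q\le\varepsilon\left(3\Gamma^\rho+4\sigma U+7|s|^2U+5|s|^2R_\rho U\right)+2\phi\mathbf 1.$$

Multiply by $cR$ and apply (7) and (9). ∎

### B. Proof of Theorem 2

By Lemma 1(b), it suffices to exclude $(A(s)+E(s))u=0$ with $s\ne0$, $\sigma\ge0$ and $\|u\|_\infty=1$. Choose a bus $o$ with $U_o=1$, and put $\|x\|_o^2=\sum_jR_{oj}|x_j|^2$.

Condition (6) reads $2b_i\le(1-\mu)a_i^2$. Since $|q_i|\ge a_i|s|\ge|s|$, it gives

$$2\operatorname{Re}q_i\ge2\sigma-(1-\mu)|q_i|^2.$$

Also $(\tilde RU)_o\le U_o$. Row $o$ of (11) therefore yields

$$(1-48\hat\varepsilon)\|\sqrt\Gamma\|_o^2\le(1-\mu+17\hat\varepsilon)\|qu\|_o^2.$$

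On the other hand, the equation for $u$ gives $|qu|\le\sqrt\Gamma+|Eu|$. By (7), (9) and (10),

$$\|qu\|_o\le(1+4\hat\varepsilon)\|\sqrt\Gamma\|_o+5\hat\varepsilon\|qu\|_o.$$

Thus $\|\sqrt\Gamma\|_o\ge(1-9\hat\varepsilon)\|qu\|_o>0$. Combining the two estimates gives $1-66\hat\varepsilon\le1-\mu+17\hat\varepsilon$. This contradicts $\hat\varepsilon\le\mu/100$. ∎

### C. Proof of Theorem 1

We use the following form of the stable martingale central limit theorem [19, Theorem 3.2]. Let $(Z_t)$ be a stationary square-integrable martingale difference sequence, and let $\Sigma$ be the almost sure limit of $t^{-1}\sum_{l<t}Z_l^2$. Then, for real $\theta$ and every bounded random variable $\Psi$ on the same space,

$$\mathbb E\Big[\Psi\exp\Big(\mathrm j\theta t^{-1/2}\sum_{l<t}Z_l\Big)\Big]\to\mathbb E\big[\Psi e^{-\theta^2\Sigma/2}\big]. \tag{12}$$

Suppose the theorem is false. There is then a sequence of counterexamples with $\varepsilon\to0$ and $K'\to\infty$, all violating (i) or all violating (ii). We suppress the sequence index and pass to subsequences freely.

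In case (ii), rename the offending parameters $(a,b)$, and let $E$, possibly zero, denote the perturbation in the offending pencil. After enlarging $C$, both cases have $1/2\le a_i\le C$ and $0\le b_i\le C$.

By Lemma 1(b) and conjugation, there are $s=\sigma+\mathrm j\omega\ne0$ with $\sigma,\omega\ge0$, and vectors $u$ with $\|u\|_\infty=|u_o|=1$, such that

$$\phi:=\|(A(s)+E(s))u\|_\infty\le o(1)\,\sigma. \tag{13}$$

In case (i), $\phi=0$. Moreover,

$$\|A'(\zeta)^{-1}\|\le\frac{2K}{\operatorname{Re}\zeta} \tag{14}$$

for all $(a',b')$ within $\mu/2$ of $(a,b)$ with $b'\ge0$. In case (i), this holds whenever $\operatorname{Re}\zeta>0$. In case (ii), it holds eventually on each compact subset of that half-plane. This follows from a Neumann series, since local perturbations have maximum norm at most $\varepsilon(1+|\zeta|)$.

**Step 1: The frequency tends to zero.** In a monotone norm, $|M|\le M'$ implies $\|M\|\le\|M'\|$. For $0<\gamma<1$ and $\zeta=(1-\gamma)/(2C)$, we have $1<1+a_i\zeta+b_i\zeta^2\le1/\gamma$. The Neumann series gives $A(\zeta)^{-1}\ge\gamma R_\gamma/(1-\gamma)$, so (14) implies

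$$\|R_\gamma\|\le4CK/\gamma. \tag{15}$$

Row $o$ of (13) gives $|s|/2\le2+o(1)(1+|s|)$. We may thus assume $s\to s_*$. By (15), $\|A(s)+E(s)-A(s_*)\|\to0$.

If $\operatorname{Re}s_*>0$, then $A(s_*)^{-1}$ is bounded by (14). If $s_*=\mathrm j\omega_*\ne0$, fix a small $\xi>0$ and set

$$b_i'=\frac{b_i\omega_*^2+a_i\xi}{\omega_*^2+\xi^2},\qquad a_i'=a_i-2\xi b_i'.$$

These parameters are admissible and $A(s_*)=A'(\xi+\mathrm j\omega_*)$, so the inverse is again bounded. Either case contradicts (13). Hence $s\to0$.

**Step 2: A probability distribution adapted to the mode.** Define

$$\alpha_i=2b_i\omega^2-\sigma+\varepsilon(4\sigma+17|s|^2),\qquad S=\tilde R+cR\operatorname{diag}(\alpha)+(2c+1)\phi\mathbf 1e_o^\top.$$

The first two terms of $S$ sum to $(1+o(1))R$, uniformly over the entries. Thus $S$ is eventually positive. By (11) and (13), eventually

$$U+\kappa R\Gamma+\phi\mathbf 1\le SU,\qquad(S\mathbf 1)_i\le1+c\omega^2\big(2(Rb)_i+17\varepsilon\big)-c\sigma/2 .$$

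Since $1\le(SU)_o\le(S\mathbf 1)_o$, we get $\sigma=O(\omega^2)$. In particular, $\omega>0$.

On $\mathcal N=\{i:u_i\ne0\}$, put

$$G=\frac{SU}{U}-1\ \ge\ \frac{\kappa R\Gamma+\phi\mathbf 1}{U},\qquad\hat S_{ij}=\frac{S_{ij}U_j}{(SU)_i}. \tag{16}$$

Let $\nu$ be the stationary distribution of the positive stochastic matrix $\hat S$ on $\mathcal N$. Extend both by zero, and write $\langle x\rangle=\sum_{i\in\mathcal N}\nu_ix_i$.

If $x\ge0$ is positive on $\mathcal N$, then $(Sx)_i/(SU)_i\ge\sum_{j\in\mathcal N}\hat S_{ij}x_j/U_j$. Jensen's inequality and stationarity give

$$0\le\langle\log(1+G)\rangle\le\langle\log(Sx/x)\rangle. \tag{17}$$

Taking $x=\mathbf 1$ shows that, for every fixed $M$,

$$\langle\min(G/\omega^2,M)\rangle\le2c\langle Rb\rangle+o(1). \tag{18}$$

Call a bus *$M$-good* if it lies in $\mathcal N$ and $G_i\le M\omega^2$. By (18), the other buses have $\nu$-mass at most $2cC/M+o(1)$.

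**Step 3: The distribution is almost stationary for $W$.** Let $(X_t)$ be the Markov chain with transition matrix $W$ and initial law $\nu$. For fixed $t$, (8) and (16) give

$$\mathbb E\big[|u(X_t)-u(X_0)|^2\mid X_0=i\big]=O(G_iU_i).$$

Hence $U(X_t)/U(X_0)\to1$ in probability. Now

$$\hat S_{ij}\ge(1-o(1))\,\frac{R_{ij}U_j}{(1+G_i)U_i},$$

and $R$ is a fixed mixture of powers of $W$. Therefore $\sum_{i,j}\nu_i\min(\hat S_{ij},R_{ij})\to1$. Since $\nu\hat S=\nu$, we obtain $\|\nu R-\nu\|_1\to0$. By (7),

$$\|\nu W-\nu\|_1\to0. \tag{19}$$

**Step 4: A slowly varying test vector.** Put $K_1=8CK$. We construct $y>0$ and $\chi:\mathcal N\to(0,1]$ such that

$$\|y\|\le K_1,\qquad\langle\chi|x|/y\rangle\le\|x\|\ \text{ for all }x\in\mathbb C^n,\qquad\langle-\log\chi\rangle=O(1), \tag{20}$$

$$Wy\le(1+o(1))y,\qquad\mathbb E\,|y(X_t)/y(X_0)-1|\to0\ \text{ for each }t. \tag{21}$$

In case (ii), take $y=\mathbf 1$ and $\chi=1$.

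In case (i), $\phi=0$, so $S\le(1+\varepsilon_1)R$ for some positive $\varepsilon_1\to0$. Then (17) gives

$$\langle\log(Rx/x)\rangle\ge-\varepsilon_1. \tag{22}$$

Let $x^0$ maximize $\langle\log x\rangle$ over the nonnegative part of the unit ball. First-order optimality gives $\langle|x|/x^0\rangle\le\|x\|$ for all $x$. With $\lambda=1-\sqrt{\varepsilon_1}$, define

$$y=(1-\lambda)\sum_{l\ge1}\lambda^{l-1}R^lx^0,\qquad\chi=\min(1,y/x^0).$$

Summing the series gives $y=R_\gamma x^0$ with $\gamma=\beta/(1-\lambda(1-\beta))\to1$. Thus $\|y\|\le K_1$ by (15), and $Wy\le y/\gamma$. The second part of (20) holds because $\chi/y\le1/x^0$.

Iterating (22) and using concavity gives $\langle\log(y/x^0)\rangle\ge-\sqrt{\varepsilon_1}$. Together with $\langle y/x^0\rangle\le K_1$, this proves the last part of (20).

Finally, $Ry\le y/\lambda$. Also, (22) and Jensen's inequality give $\langle R\sqrt y/\sqrt y\rangle\ge1-\varepsilon_1$. Hence

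$$(1-\beta)\sum_t\beta^t\,\mathbb E\Big(\sqrt{y(X_t)/y(X_0)}-1\Big)^2\le\frac1\lambda-1+2\varepsilon_1\to0,$$

which proves (21).

**Step 5: The limiting phase increments.** Define

$$D_t=\frac1\omega\Big(\frac{u(X_{t+1})}{u(X_t)}-1\Big),$$

with $D_t=0$ if $X_t\notin\mathcal N$.

At an $M$-good bus, (9), (16) and $R\ge(1-\beta)I$ show that $\Gamma_i$ and $\Gamma_i^\rho$ are $O(M\omega^2U_i)$. Since $R_\rho|u|\le|u|+\sqrt{\Gamma^\rho}$, (10) gives $(Eu)_i=o(\omega|u_i|)$. Also $\phi\le\sqrt{\phi\,G_iU_i}=o(\omega|u_i|)$. Divide row $i$ of $(A+E)u$ by $\omega u_i$, and use $\sigma=O(\omega^2)$. Uniformly over $M$-good buses, we obtain

$$\mathbb E[D_t\mid X_t=i]=\mathrm ja_i+o(1),\qquad\mathbb E[|D_t|^2\mid X_t=i]=O(M). \tag{23}$$

By (18) and (19), each $D_t$ is therefore tight. Along a subsequence, the finite-dimensional laws of

$$\big(\chi(X_0),\ (a(X_t),b(X_t),\operatorname{Im}D_t)_{t\ge0}\big)$$

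converge to those of a process $\big(\chi_*,(\mathsf a_t,\mathsf b_t,\vartheta_t)_{t\ge0}\big)$. The sequence of triples is stationary by (19), and $\chi_*>0$ almost surely by (20).

For any fixed $M$, (16) gives

$$\min\Big(\frac{G_i}{\omega^2},cM\Big)\ge\kappa(1-\beta)\sum_t\beta^t\,\mathbb E\Big[\min\Big(|D_t|^2\frac{U(X_t)}{U(X_0)},M\Big)\,\Big|\,X_0=i\Big].$$

Average over $\nu$, use (18) and $\kappa\to c$, pass to the limit, and let $M\to\infty$. The result is

$$\mathbb E\vartheta_0^2\le2\,\mathbb E\mathsf b_0. \tag{24}$$

Put $Z_t=\vartheta_t-\mathsf a_t$. We claim that $\mathbb E[\Psi Z_t]=0$ for every bounded continuous function $\Psi$ of $(\mathsf a_l,\mathsf b_l)_{l\le t}$ and $(\vartheta_l)_{l<t}$.

To see this, clip $\operatorname{Im}D_t$ to $[-L,L]$ before taking the limit. By (23) and the Markov property, the event that $X_t$ is $M$-good contributes $O(M/L)+o(1)$. By Cauchy–Schwarz and (24), its complement contributes $O(M^{-1/2})$ in the limit, uniformly in $L$. Let $L\to\infty$ and then $M\to\infty$.

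Thus $(Z_t)$ is a stationary square-integrable martingale difference sequence, and

$$\mathbb E\vartheta_0^2=\mathbb E\mathsf a_0^2+\mathbb EZ_0^2. \tag{25}$$

**Step 6: Testing the reduced model on a harmonic.** Fix $h\in(0,1)$. Put $\psi_i=(u_i/|u_i|)^{\lfloor h/\omega\rfloor}$ on $\mathcal N$, and $\psi_i=1$ elsewhere. Let $A'$ have the parameters $a_i'=a_i$ and $b_i'=b_i+\mu/2$. For $\operatorname{Re}\xi>0$, set

$$\zeta=\mathrm jh+h^2\xi,\qquad F(\xi)=h^2\Big\langle\chi\,\frac{A'(\zeta)^{-1}(y\psi)}{y\psi}\Big\rangle.$$

By (14) and (20), on each compact subset of the half-plane, $F$ is eventually analytic and satisfies

$$|F(\xi)|\le2KK_1/\operatorname{Re}\xi. \tag{26}$$

Now let $\xi\ge2C+4$ be real. Then $z_i=1+a_i\zeta+b_i'\zeta^2$ has real part at least $1+h^2$. The Neumann series of $(\operatorname{diag}(z)-W)^{-1}$ gives

$$F(\xi)=h^2\sum_{t\ge0}\mathbb E\Big[\chi(X_0)\frac{y(X_t)\psi(X_t)}{y(X_0)\psi(X_0)}\prod_{l=0}^tz(X_l)^{-1}\Big].$$

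By the first part of (21), the terms are eventually dominated by a fixed geometric series. By tightness of the $D_l$,

$$\frac{\psi(X_t)}{\psi(X_0)}-\exp\Big(\mathrm jh\sum_{l<t}\operatorname{Im}D_l\Big)\to0$$

in probability. Write $\mathsf b_l'=\mathsf b_l+\mu/2$. Using the second part of (21), we conclude that $F(\xi)$ converges to

$$F_h(\xi)=h^2\sum_{t\ge0}\mathbb E\Big[\chi_*\,e^{\mathrm jh\sum_{l<t}\vartheta_l}\prod_{l=0}^t(1+\mathsf a_l\zeta+\mathsf b_l'\zeta^2)^{-1}\Big]. \tag{27}$$

By Vitali's theorem, $F_h$ extends analytically to $\operatorname{Re}\xi>0$ and obeys (26).

**Step 7: The long-wave limit.** Let $h\to0$, with $\xi\ge2C+4$ fixed. Uniformly in $l$,

$$\log(1+\mathsf a_l\zeta+\mathsf b_l'\zeta^2)=\mathrm jh\,\mathsf a_l+h^2\big(\mathsf a_l\xi-\mathsf b_l'+\mathsf a_l^2/2\big)+O(h^3).$$

Denote almost sure time averages by bars. They exist by Birkhoff's theorem. Put

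$$\Lambda=\frac{\overline{\mathsf b'}-\big(\overline{\mathsf a^2}+\overline{Z^2}\big)/2}{\bar{\mathsf a}}\le2C+2.$$

For $T>0$ and $t=\lfloor T/h^2\rfloor$, Birkhoff's theorem and (12) show that the expectation in (27) tends to $\mathbb E[\chi_*e^{-T\bar{\mathsf a}(\xi-\Lambda)}]$. Its modulus is at most $(1+h^2)^{-t-1}\le e^{-T/2}$. Viewing (27) as an integral over $T$, dominated convergence gives

$$F_h(\xi)\to F_0(\xi)=\mathbb E\,\frac{\chi_*/\bar{\mathsf a}}{\xi-\Lambda}.$$

The bound (26) does not depend on $h$. By Vitali's theorem again, $F_0$ extends analytically to $\operatorname{Re}\xi>0$. The extension is real on a ray of the real axis, and hence on all of $(0,\infty)$.

But $F_0$ is the Stieltjes transform of the finite positive measure $\mathbb E[\chi_*/\bar{\mathsf a};\ \Lambda\in\cdot\,]$. By Stieltjes inversion, this measure has no mass on $(0,\infty)$. Since $\chi_*>0$, it follows that $\Lambda\le0$ almost surely. However, (24) and (25) give

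$$\mathbb E[\bar{\mathsf a}\Lambda]=\mathbb E\mathsf b_0+\frac\mu2-\frac12\mathbb E\vartheta_0^2\ge\frac\mu2>0.$$

This contradiction proves both statements. ∎

## Appendix B. Proofs of Proposition 1 and the corollaries

### A. Proof of Proposition 1

(a) Since $a_i\ge1$, all parameters within $\mu/4$ satisfy $2b_i'\le a_i'^2$ and $a_i'\ge1/2$. For $s=\sigma+\mathrm j\omega$ with $\sigma>0$,

$$|1+a's+b's^2|^2=(1+a'\sigma+b'\sigma^2)^2+\omega^2(a'^2-2b'+2a'b'\sigma+2b'^2\sigma^2)+b'^2\omega^4.$$

The modulus is therefore at least $1+\sigma/2$. Since $\|W\|_\infty=1$, we get $\|A'(s)^{-1}\|_\infty\le2/\sigma$.

(b) The matrix $I-W$ is self-adjoint and positive semidefinite in $\ell^2(\pi)$. Hence

$$\operatorname{Re}\Big(\bar s\sum_i\pi_i\bar u_i(A'(s)u)_i\Big)\ge\frac{|s|^2}2\|u\|_\pi^2,$$

so $\|A'(s)^{-1}\|_\pi\le2/|s|$. In a lossless network, take $\pi_i=k_i$. On a tree, solve $\pi_iW_{ij}=\pi_jW_{ji}$ outward from a root. ∎

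### B. Proof of Corollary 1

Let $u=\Delta\delta$ and $v=\Delta V/V$, with $v=0$ on $\mathcal G$. Put $\hat w_{ij}=V_iV_jY_{ij}\cos(\theta_{ij}-\delta_i+\delta_j)$. For quasi-static lines,

$$\begin{aligned}
\Delta P_{e_i}&=\sum_jw_{ij}(u_i-u_j)+2P_{e_i}v_i-\sum_j\hat w_{ij}(v_i-v_j),\\
\Delta Q_{e_i}&=\sum_j\hat w_{ij}(u_i-u_j)+2Q_{e_i}v_i+\sum_jw_{ij}(v_i-v_j).
\end{aligned}$$

For a dynamic line of impedance $Z=r+\mathrm jx$, the current increment contains $1/(Z+s\ell)$ in place of $1/Z$, and likewise for $\bar Z$. After eliminating currents and dividing rows by $k_i$, the linearization of (4) is

$$\begin{bmatrix}A+J_{11}&J_{12}\\J_{21}&M\end{bmatrix},\qquad M=\operatorname{diag}\Big(1+g_i+\frac{s\tau_iV_i}{k_i}\Big)-W_{\mathcal{LL}}+J_{22}.$$

Here $J_{11}$ and $J_{22}$ come only from line dynamics and vanish at $s=0$. Thus

$$E=J_{11}-J_{12}M^{-1}J_{21},$$

and $E(0)\mathbf 1=0$ because $J_{21}(0)\mathbf 1=0$.

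Put $H=I+W$, and pad all blocks with zeros to size $n\times n$. The static parts of $J_{12}$ and $J_{21}$ are bounded by $2CH$. On $\Omega$, a dynamic line has $|Z+s\ell|\ge r/2$, so

$$\Big|\frac Z{Z+s\ell}-1\Big|\le\min(2\eta|s|,5C).$$

The same bound holds for $\bar Z$. The dynamic part of each block is therefore bounded by $C\min(2\eta|s|,5C)H$. In particular, $|J_{12}|,|J_{21}|\le7C^2H$.

The diagonal term of $M$ has modulus at least $(1+g_i)(1-\eta)\ge1/(2\eta)$ on $\Omega$. The remaining terms are bounded by $8C^2H$. Since $H^t\le2\cdot3^tR_{1/2}$, the Neumann series for $M^{-1}$ converges on $\Omega$, and

$$|E|\le2C\eta|s|H+98C^4\eta\sum_{t\ge0}(16C^2\eta)^tH^{t+2}\le3600C^4\eta(1+|s|)R_{1/2}.$$

Up to a nonzero constant, the characteristic polynomial of (4) is the product of $\det(A+E)$, $\det M$, and the factors $(Z+s\ell)(\bar Z+s\ell)$ of the dynamic lines. All but the first have neither zeros nor poles in the closed right half-plane. If $A+E$ is stable, the only eigenvalue there is the simple zero due to rotation. This gives the stated stability. ∎

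### C. Proof of Corollary 2

Let $\bar W$ be the stochastic matrix built from the symmetric weights $V_iV_jY_{ij}$, $i\ne j$. Let $\bar A$ be (3) with $\bar W$ in place of $W$. By Proposition 1(b), $\bar A$ is $(2,1/2)$-stable.

Every angle $\theta_{ij}-\delta_i+\delta_j$ is within $2\eta$ of $\pi/2$. Hence $W_{ij}=(1+O(\eta^2))\bar W_{ij}$. In the notation of the preceding proof, $J_{11}=J_{22}=0$ and $|J_{12}|,|J_{21}|\le O(\eta)(I+\bar W)$. For small $\eta$, every nonzero entry of $\bar W$ is at least $1/(2C)$.

Choose $\rho<1$, depending only on $C$, such that

$$\lambda:=\rho\Big(1+\frac1C\Big(\frac\rho{2C}\Big)^{2C}\Big)>1.$$

Let $\bar R_\rho$ be built from $\bar W$. We claim that

$$\sum_{t\ge0}(\lambda\bar W_{\mathcal{LL}})^t\le\frac{(\bar R_\rho)_{\mathcal{LL}}}{1-\rho}. \tag{28}$$

Give each walk the weight $\prod\rho\bar W_{ij}$ over its steps. An entry on the right side of (28) is the total weight of all walks between two load buses.

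For each load bus, fix an excursion along a shortest path to a nearest generator and back. It visits a generator exactly once and has weight at least $(\rho/2C)^{2C}$. Given a walk within $\mathcal L$, insert these excursions at any subset of its positions. A resulting walk with $e$ generator visits arises in at most $C^e$ ways, because the half-lengths of its excursions determine the original walk and the subset. Counting each resulting walk with the factor $C^{-e}$ and summing over subsets proves (28).

The diagonal term of $M$ has modulus at least $(1-\eta)^2$ on $\Omega$. For small $\eta$, its Neumann series and (28) give $|M^{-1}|\le2(\bar R_\rho)_{\mathcal{LL}}/(1-\rho)$. We have $A+E=\bar A+\bar E$, where

$$\bar E=\bar W-W-J_{12}M^{-1}J_{21},\qquad \bar E(0)\mathbf 1=0.$$

Since $\bar W\bar R_\rho=\bar R_\rho\bar W\le\bar R_\rho/\rho$, the matrix $\bar E$ is $(O(\eta^2),\rho)$-local with respect to $\bar W$, with a constant depending only on $C$. For small $\eta$, Theorem 1(i) shows that $A+E$ is stable. The last paragraph of the preceding proof completes the argument. ∎
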